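# Split and Average: A Short Proof of the Variance Bounds for Bilinear Estimation in Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main result of Sawada, Hikima and Niwa on zeroth-order (ZO) estimation of a $d\times d$ curvature matrix. The bilinear estimator has variance $\mathcal O(d^3)$, the quadratic estimator has variance $\mathcal O(d^4)$, and averaging the bilinear estimator over all pairs of $q$ perturbations gives $\mathcal O(d^2/q+d^3/q^2)$. One identity for two independent sample covariance matrices yields the first bound directly and the third by Jensen's inequality. The second reduces to a radial moment. The argument is self-contained and needs neither the moment formulas for three or four quadratic forms nor the Hoeffding decomposition. We also recover all three exact variance formulas and shorten the convergence proof for the associated optimizer.

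## 1 Introduction

Zeroth-order (ZO) methods train a model from function values at randomly perturbed parameters. Their second-order variants use the same queries to estimate a Hessian or a Fisher information matrix (FIM), which then serves as a preconditioner. The usefulness of such an estimate depends on how its variance grows with the dimension $d$ and decays with the number $q$ of perturbations.

Sawada, Hikima and Niwa [1] base their optimizer ZO-F2 on a comparison of these variances. We take this comparison [1, Theorem 3.1], together with its extension to all pairs of perturbations [1, Theorem 3.2], to be their main theorem. Their proof expands the squared errors and evaluates Gaussian moments of degree up to eight. It handles the dependence between overlapping pairs by a Hoeffding decomposition. Table 1 compares that proof with ours.

**Table 1:** Ingredients of the existing proof and the present proof.

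| | Proof in [1] | Present proof |
|---|---|---|
| Gaussian input | cited moment formulas, the longest with 17 terms | integration by parts |
| Bilinear form | four quadratic forms in dimension $2d$ | identity (8) for two singletons |
| All pairs | two Hoeffding decompositions, three lemmas | identity (8) for two halves, then Jensen |
| Quadratic form | five-term expansion, four moment evaluations | one radial factor |

We make two contributions.

**One identity for both bilinear bounds (Subsection 3.1):** We write the all-pairs estimator as an average of products with independent factors. No covariance between overlapping pairs has to be computed, and the resulting bound is within a factor of four of the true variance. Appendix A contains the entire proof of the main theorem.

**A shorter convergence proof (Subsection 3.2):** The same sample covariance matrix appears in the gradient estimate. This gives the convergence bound [1, Theorem 3.4] in a few lines, with the factor $d+2$ improved to $1+(d+1)/q$.

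## 2 Zeroth-order (ZO) estimation

### 2.1 Matrix estimators

Throughout, $G\in\mathbb R^{d\times d}$ is symmetric, $u,v,u_1,\dots,u_q$ are independent $\mathcal N(0,I)$ vectors, and $P_i:=u_iu_i^\mathsf T$. The one-sample estimators are

$$\tilde G(u,v):=(u^\mathsf TGv)\,uv^\mathsf T\quad\text{(bilinear)},\qquad \tilde G(u):=\tfrac12(u^\mathsf TGu)(uu^\mathsf T-I)\quad\text{(quadratic)}.\tag{1}$$

Note that $\tilde G(u_i,u_j)=P_iGP_j$, whose transpose is $P_jGP_i$. For $q\ge2$, the aggregated estimator of [1] averages the symmetric part of $\tilde G(u_i,u_j)$ over $i<j$. It therefore equals

$$\hat G^{\rm agg}=\frac1{q(q-1)}\sum_{i\ne j}P_iGP_j.\tag{2}$$

### 2.2 Preconditioned iteration

To minimize a loss $\mathcal L$, ZO-F2 draws at each step a fresh mini-batch $\mathcal D$ and, independently, fresh perturbations. It then sets

$$\theta_{t+1}=\theta_t-\eta\hat g_t,\qquad \hat g_t=\frac1q\sum_{i=1}^qW_tu_i\,\frac{\mathcal L_{\mathcal D}(\theta_t+\mu W_tu_i)-\mathcal L_{\mathcal D}(\theta_t-\mu W_tu_i)}{2\mu}.\tag{3}$$

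The preconditioner starts from $W_0=\hat G_0=I$. Let $\hat G_t^{\rm agg}$ be (2) for $G=W_t^\mathsf TF_tW_t$, where $F_t$ is the FIM and Jacobian-vector products are replaced by central differences. Let $M_t$ be the matrix $(1-\alpha)\hat G_t+\alpha\hat G_t^{\rm agg}$ with all eigenvalues below $\tau$ raised to $\tau$. Here $\alpha\in(0,1]$ and $\tau>0$. With damping $\gamma>0$ and a Cholesky factor $\Lambda_t$, the update is

$$\Lambda_t\Lambda_t^\mathsf T=\gamma W_t^\mathsf TW_t+M_t,\qquad W_{t+1}=W_t\Lambda_t^{-\mathsf T},\qquad \hat G_{t+1}=\Lambda_t^{-1}M_t\Lambda_t^{-\mathsf T}.\tag{4}$$

### 2.3 Existing analyses

The proof in [1] combines the moment formulas of Magnus [2] with the decomposition of Hoeffding [3]. It is the only earlier proof of the full variance comparison that we know.

The closest other work is that of Feng and Wang [4]. They average a bilinear Hessian estimator over the $k^2$ pairs formed from two independent orthonormal $k$-frames, and obtain a variance bound with leading term $(d^2/k^2-1)\|G\|_F^2$. Our identity (8) is a Gaussian counterpart of that term. However, their estimator has two independent families of directions by construction, whereas (2) uses one family on both sides of $G$.

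We bridge this difference by averaging over splits of the index set. This is the classical device behind decoupling inequalities [5, 6]. The other ingredients are also standard. The second moment of a sample covariance matrix governs multi-query gradient estimates [7, 8]. Unbiasedness of the quadratic form is an instance of Stein's identity [9], and the radial expression for $\|uu^\mathsf T-I\|_F^2$ is used in [10] to analyze observation noise. Our contribution is the short proof obtained by combining these ideas.

## 3 Our analysis

### 3.1 Variance bounds by splitting the perturbations

We keep the hypothesis of [1]. It is used only to turn the explicit expressions below into orders of growth.

**Assumption 3.1** (bounded spectral norm). $\|G\|_2\le C$.

**Theorem 3.1** (estimation variance). *Both estimators in (1) are unbiased. Under Assumption 3.1,*

$$\mathbb E\|\tilde G(u,v)-G\|_F^2=(d+1)(d+3)\|G\|_F^2=\mathcal O(d^3),\tag{5}$$

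$$\mathbb E\|\tilde G(u)-G\|_F^2=\frac{d^2+9d+16}{4}\Big((\operatorname{tr}G)^2+2\|G\|_F^2\Big)-\|G\|_F^2=\mathcal O(d^4).\tag{6}$$

**Theorem 3.2** (aggregated estimator variance). *For every $q\ge2$, the estimator (2) is unbiased. Under Assumption 3.1,*

$$\mathbb E\|\hat G^{\rm agg}-G\|_F^2\le\frac{(d+1)(d+1+q)}{\lfloor q^2/4\rfloor}\|G\|_F^2=\mathcal O\!\left(\frac{d^2}q+\frac{d^3}{q^2}\right).\tag{7}$$

Appendix A proves both theorems. The idea is as follows. For a nonempty set $A$ of indices, write $S_A:=|A|^{-1}\sum_{i\in A}P_i$. If $A$ and $B$ are disjoint, of sizes $a$ and $b$, then independence gives

$$\mathbb E\|S_AGS_B-G\|_F^2=\frac{(d+1)(d+1+a+b)}{ab}\|G\|_F^2.\tag{8}$$

The bilinear estimator is the case $a=b=1$. The aggregated estimator is the average of $S_AGS_B$ over all splits of the perturbations into two halves, and averaging cannot increase the mean squared error.

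**Remark 3.1** (sharpness). The equalities in (5) and (6) are those of [1, Lemmas C.2 and C.1], and $G=CI$ attains both orders. Theorem 3.2 does not require the exact variance of $\hat G^{\rm agg}$. Appendix B nevertheless derives it and shows that (7) loses at most a factor of four, for all $d$, $q$ and $G$.

**Remark 3.2** (other perturbations). Beyond independence, (5), (7) and (8) use only $\mathbb EP_i=I$ and $\mathbb EP_i^2=(d+2)I$. Rademacher vectors, and uniform vectors on the sphere of radius $\sqrt d$, satisfy $\mathbb EP_i=I$ and $P_i^2=dP_i$. For them, the same proof gives (7) and (8) with $d+1$ replaced by $d-1$.

### 3.2 Convergence analysis

The hypotheses are again those of [1].

**Assumption 3.2** (smoothness, noise and nondegeneracy). The loss $\mathcal L=\mathbb E_{\mathcal D}\mathcal L_{\mathcal D}$ has minimum $\mathcal L^*$, and for all $\mathcal D,\theta,\theta'$ and $t$:

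1. $|\mathcal L_{\mathcal D}(\theta')-\mathcal L_{\mathcal D}(\theta)-\nabla\mathcal L_{\mathcal D}(\theta)^\mathsf T(\theta'-\theta)|\le\frac L2\|\theta'-\theta\|^2$.
2. $\mathbb E_{\mathcal D}\nabla\mathcal L_{\mathcal D}(\theta)=\nabla\mathcal L(\theta)$ and $\mathbb E_{\mathcal D}\|\nabla\mathcal L_{\mathcal D}(\theta)-\nabla\mathcal L(\theta)\|^2\le\sigma^2$.
3. $W_tW_t^\mathsf T\succeq mI$, where $m>0$.

We abbreviate

$$\kappa_q:=1+\frac{d+1}q,\qquad \Delta:=\mathcal L(\theta_0)-\mathcal L^*,\qquad \rho:=\frac{\mu^2L^2d(d+2)(d+4)}{4\gamma^3}.$$

**Theorem 3.3** (convergence rate). *Let Assumption 3.2 hold, let $0<\gamma\le1$, and let $R$ be uniform on $\{0,\dots,T-1\}$, independently of the iterates. For $0<\eta\le m\gamma^2/(4L\kappa_q)$,*

$$\mathbb E\|\nabla\mathcal L(\theta_R)\|^2\le\frac{4\Delta}{m\eta T}+\frac{2\rho}{m^2}+\frac{4L\eta}m\left(\frac{\kappa_q\sigma^2}{\gamma^2}+\rho\right).\tag{9}$$

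*In particular, $\eta=\min\{m\gamma^2/(4L(d+2)),\,(Td)^{-1/2}\}$ gives the bound of [1, Theorem 3.4]:*

$$\begin{aligned}\mathbb E\|\nabla\mathcal L(\theta_R)\|^2\le{}&\frac{4\Delta}{mT}\left(\frac{4L(d+2)}{m\gamma^2}+\sqrt{Td}\right)+\frac{\mu^2L^2(d+3)^3}{2m^2\gamma^3}\\&+\frac{4L(d+2)\sigma^2}{\sqrt{Td}\,m\gamma^2}+\frac{\mu^2L^3(d^3+6d^2+8d)}{\sqrt{Td}\,m\gamma^3}.\end{aligned}\tag{10}$$

The proof, in Appendix C, follows the usual descent argument [1, 11, 12]. For sufficiently small $\mu$, (10) is at most $\epsilon^2\le1$ after $T=\mathcal O(d\epsilon^{-4})$ steps. Taking $\eta=\min\{m\gamma^2/(4L\kappa_q),(T\kappa_q)^{-1/2}\}$ in (9) improves this to $\mathcal O((1+d/q)\epsilon^{-4})$. Such a gain from $q$ directions is familiar without preconditioning [7].

**Remark 3.3** (range of the damping). The condition $\gamma\le1$ is not stated in [1], but the proof there applies $\|W_t\|_2^2\le\gamma^{-1}$ at $t=0$, where $W_0=I$. All experiments in [1] satisfy the condition. Appendix C.2 shows that (10) can fail for large $\gamma$, so it cannot simply be dropped.

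## 4 Conclusion

A bilinear estimate is the target matrix multiplied on each side by an independent estimate of the identity. Its second moment therefore factorizes, and splitting the perturbations carries this calculation over to the all-pairs estimator. Together with one radial moment, this proves the variance comparison behind ZO-F2.

## A Proof of Theorems 3.1 and 3.2 (variance bounds)

The proof comes first, followed by its only lemma. We use throughout that $\mathbb EX=G$ implies $\mathbb E\|X-G\|_F^2=\mathbb E\|X\|_F^2-\|G\|_F^2$.

*Proof.* **Bilinear form.** We have $\mathbb EP_i=I$, and Lemma A.1(i) with $M=I$ gives $\mathbb EP_i^2=(d+2)I$. Hence, for $|A|=a$,

$$\mathbb ES_A=I,\qquad \mathbb ES_A^2=\frac{a(d+2)+a(a-1)}{a^2}\,I=\kappa_aI,\qquad\kappa_a=1+\frac{d+1}a.\tag{11}$$

If $B$ is disjoint from $A$ and $|B|=b$, then $S_A$ and $S_B$ are independent symmetric matrices. Thus $\mathbb E[S_AGS_B]=G$ and

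$$\mathbb E\|S_AGS_B\|_F^2=\mathbb E\operatorname{tr}(GS_A^2GS_B^2)=\kappa_a\kappa_b\|G\|_F^2.$$

Subtracting $\|G\|_F^2$ gives (8). The case $a=b=1$ is the equality in (5).

**Aggregated estimator.** Put $a=\lfloor q/2\rfloor$ and $b=q-a$, so that $ab=\lfloor q^2/4\rfloor$. Choose a set $A\subset\{1,\dots,q\}$ of size $a$ uniformly, independently of the perturbations. For $i\ne j$, the event $\{i\in A,\ j\notin A\}$ has probability $ab/(q(q-1))$. Therefore (2) reads

$$\hat G^{\rm agg}=\mathbb E_A[S_AGS_{A^c}].$$

This shows unbiasedness. Jensen's inequality and (8) give

$$\mathbb E\|\hat G^{\rm agg}-G\|_F^2\le\mathbb E_A\,\mathbb E\|S_AGS_{A^c}-G\|_F^2=\frac{(d+1)(d+1+q)}{\lfloor q^2/4\rfloor}\|G\|_F^2.$$

**Quadratic form.** Let $\varphi=u^\mathsf TGu$, so that $\mathbb E\varphi=\operatorname{tr}G$. Lemma A.1(i) gives $\mathbb E[\varphi\,uu^\mathsf T]=2G+(\operatorname{tr}G)I$, and hence $\mathbb E\tilde G(u)=G$. Taking the Frobenius inner product of the same identity with $G$ gives

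$$\mathbb E\varphi^2=(\operatorname{tr}G)^2+2\|G\|_F^2.\tag{12}$$

Now $\|uu^\mathsf T-I\|_F^2=\|u\|^4-2\|u\|^2+d$. Applying Lemma A.1(ii) to $\varphi^2$ and $\|u\|^2\varphi^2$, of degrees four and six, we get

$$4\,\mathbb E\|\tilde G(u)\|_F^2=\big[(d+6)(d+4)-2(d+4)+d\big]\mathbb E\varphi^2=(d^2+9d+16)\,\mathbb E\varphi^2.$$

With (12), this is the equality in (6).

The three orders of growth follow from $\|G\|_F^2\le C^2d$, $|\operatorname{tr}G|\le Cd$ and $\lfloor q^2/4\rfloor\ge q^2/8$. □

**Lemma A.1.** *Let $M$ be a symmetric matrix and $p$ a homogeneous polynomial of degree $k$. Then*

$$\text{(i)}\ \ \mathbb E[(u^\mathsf TMu)\,uu^\mathsf T]=2M+(\operatorname{tr}M)I,\qquad\text{(ii)}\ \ \mathbb E[\|u\|^2p(u)]=(d+k)\,\mathbb Ep(u).$$

*Proof.* Write $u=(x_1,\dots,x_d)$. Integration by parts against the Gaussian density gives $\mathbb E[x_if]=\mathbb E[\partial_if]$ for every polynomial $f$. For (i), take $f=x_j\,u^\mathsf TMu$. Its derivative $2x_j(Mu)_i+\delta_{ij}u^\mathsf TMu$ has mean $2M_{ij}+\delta_{ij}\operatorname{tr}M$. For (ii), take $f=x_ip$, sum over $i$, and use $\sum_ix_i\partial_ip=kp$. □

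## B Exact variance of the aggregated estimator

This appendix supports Remark 3.1 and is not used in any theorem. It recovers [1, Lemma D.1] by the classical count of overlapping pairs [3]. Put $s=\|G\|_F^2$ and $w=(\operatorname{tr}G)^2$.

**Proposition B.1.** *For $q\ge2$,*

$$\mathbb E\|\hat G^{\rm agg}-G\|_F^2=\frac{2\,[w+(d+2)s]}q+\frac{(d^2+3d+4)\,s}{q(q-1)}.\tag{13}$$

*Proof.* By exchangeability, the left side is the average over $i\ne j$ of

$$c_{ij}:=\mathbb E\langle P_1GP_2,\,P_iGP_j\rangle_F-s.$$

A factor $P_l$ that occurs only once may be replaced by its mean $I$. Thus $c_{ij}=0$ when $i,j\ge3$. For $l\ge3$, (11) and (12) give

$$c_{1l}=c_{l2}=\mathbb E\|P_1G\|_F^2-s=(d+1)s,\qquad c_{l1}=c_{2l}=\mathbb E(u^\mathsf TGu)^2-s=w+s.$$

By (5), $c_{12}=(d+1)(d+3)s$. Finally, Lemma A.1(i) with $M=vv^\mathsf T$, applied conditionally on $v$, gives

$$c_{21}+s=\mathbb E[(u^\mathsf TGv)^2(u^\mathsf Tv)^2]=\mathbb E\big[2(v^\mathsf TGv)^2+\|v\|^2\|Gv\|^2\big]=2w+(d+6)s.$$

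Summing, $\sum_{i\ne j}c_{ij}=2(q-1)[w+(d+2)s]+(d^2+3d+4)s$, which is (13). □

This sum is at least $[d(d+1)+2q(d+2)]s\ge(d+1)(d+1+q)s$. Since $q(q-1)\le4\lfloor q^2/4\rfloor$, the bound (7) is at most four times (13).

## C Convergence analysis

### C.1 Proof of Theorem 3.3 (convergence rate)

*Proof.* By (4), $\gamma W_{t+1}^\mathsf TW_{t+1}+\hat G_{t+1}=I$ with $\hat G_{t+1}\succ0$. Since also $W_0=I$ and $\gamma\le1$, we have $\|W_t\|_2^2\le\gamma^{-1}$ for every $t\ge0$.

Condition on the history before step $t$. Write $W=W_t$, $h=\nabla\mathcal L(\theta_t)$, $g=\nabla\mathcal L_{\mathcal D}(\theta_t)$ and $S=S_{\{1,\dots,q\}}$. Smoothness, applied to each central difference in (3), gives

$$\hat g_t=WSW^\mathsf Tg+r,\qquad\|r\|\le\frac{\mu L}{2q}\sum_{i=1}^q\|Wu_i\|^3.$$

Lemma A.1(ii) gives $\mathbb E\|u\|^6=d(d+2)(d+4)$, so $\mathbb E\|r\|^2\le\rho$ by Jensen's inequality. Since $S$ and $g$ are independent, (11) gives

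$$h^\mathsf T\mathbb E[WSW^\mathsf Tg]=\|W^\mathsf Th\|^2\ge m\|h\|^2,\qquad\mathbb E\|WSW^\mathsf Tg\|^2\le\frac{\kappa_q}{\gamma^2}\big(\|h\|^2+\sigma^2\big).$$

Insert these into $\mathcal L(\theta_{t+1})\le\mathcal L(\theta_t)-\eta h^\mathsf T\hat g_t+\frac{L\eta^2}2\|\hat g_t\|^2$. Using $-h^\mathsf Tr\le\frac m2\|h\|^2+\frac1{2m}\|r\|^2$ and $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$, we obtain

$$\mathbb E\mathcal L(\theta_{t+1})\le\mathcal L(\theta_t)-\eta\left(\frac m2-\frac{L\eta\kappa_q}{\gamma^2}\right)\|h\|^2+\frac{\eta\rho}{2m}+L\eta^2\left(\frac{\kappa_q\sigma^2}{\gamma^2}+\rho\right).$$

The first bracket is at least $m/4$. Take total expectations, sum over $t<T$, and divide by $m\eta T/4$ to get (9).

For (10), the stated $\eta$ is admissible because $\kappa_q\le d+2$. It satisfies $\eta\le(Td)^{-1/2}$ and $\eta^{-1}\le4L(d+2)/(m\gamma^2)+\sqrt{Td}$. Substitute these three inequalities into (9), and use $d(d+2)(d+4)\le(d+3)^3$ in its second term. □

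### C.2 Failure for large damping

Take $d=1$, $q=T=2$, $\mu=\tau=1$ and $\theta_0=0$. Let the model output $f(\theta)$ be smooth and compactly supported, with $f(\theta)=\theta$ near $0$. Use a unit-variance Gaussian likelihood and mini-batches consisting of one uniform target $z\in\{\pm1\}$. Up to additive constants, $\mathcal L_{\mathcal D}=\frac12(f-z)^2$ and $\mathcal L=\frac12f^2$. Thus $\Delta=0$, and $L$ and $\sigma$ depend only on $f$. The FIM estimate is

$$\hat G_t^{\rm agg}=\prod_{i=1}^2\frac{u_i\,[f(\theta_t+W_tu_i)-f(\theta_t-W_tu_i)]}2.$$

Fix $\gamma>1$. Because $f$ has compact support and $\eta\le1$, both $\hat G_0^{\rm agg}$ and $\theta_1$ are bounded by constants depending only on $f$. For small $\alpha$ we therefore have $M_0\le2$ and $W_1^2\ge1/(\gamma+2)$. This bounds $\hat G_1^{\rm agg}$ independently of $\alpha$. Decreasing $\alpha$ further gives $M_1\le2$, so $W_2^2=W_1^2/(\gamma W_1^2+M_1)\ge W_1^2/3$. Assumption 3.2 thus holds with $m=1/(3\gamma+6)$.

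As $\gamma\to\infty$, the step size in (10) eventually equals $2^{-1/2}$, and the right side of (10) is $\mathcal O(1/\gamma)$. The left side is $\frac12\mathbb E[\mathcal L'(\theta_1)^2]$, which then depends on neither $\gamma$ nor $\alpha$. It is positive, since small nonzero $u_1,u_2$ give $\mathcal L'(\theta_1)=\theta_1=\eta z(u_1^2+u_2^2)/2\ne0$. Hence (10) fails for sufficiently large $\gamma$.

## D Limitations

As in [1], the variance theorems concern exact values of $u^\mathsf TGv$ and $u^\mathsf TGu$, so they exclude finite-difference error. Theorem 3.3 retains the assumed lower bound on $W_tW_t^\mathsf T$. We do not revisit the whitening residual bound [1, Theorem 3.3], which is independent of the results above and already has a short proof.
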